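\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Accelerating the Proximal Point Algorithm on Every Instance]{Accelerating the Proximal Point Algorithm on Every Instance: A Factor of Two and a Sharp Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Accelerated proximal point methods improve the worst-case residual of the proximal point algorithm (PPA) from $O(N^{-1/2})$ to $O(N^{-1})$, yet on a given problem they can lose badly to PPA. We determine how far this can be avoided. For every $\gamma<2$ we construct a method that has the $O(N^{-1})$ rate and, on every maximally monotone operator, reaches with $N$ resolvent evaluations the residual of $\gamma N$ steps of PPA, up to a remainder $O(N^{-3/2})$. This remainder is optimal for all $1\leq\gamma<2$, even among randomized methods. For $\gamma>2$ the optimal remainder is of order $N^{-1}$. If no remainder is allowed, acceleration costs time: a method that trails $k$ steps of PPA by $O(k^\theta)$ evaluations can have worst-case residual $O(N^{-(1+\theta)/2})$, and no better. In particular, a method that is never slower than PPA cannot improve its worst-case order. The main upper bound rests on a scheme that follows the trajectory of PPA at almost twice its speed, with an error that does not grow with the number of steps.
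\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal{H}$ be a real Hilbert space and let $A:\mathcal{H}\to2^{\mathcal{H}}$ be a maximally monotone operator whose zero set $\zero(A)$ is non-empty. We study methods for the problem
\begin{equation}
\text{find } x^*\in\mathcal{H}\text{ with } 0\in A(x^*)
\label{eq:main}
\end{equation}
that start at a point $x_0$ and access $A$ through its resolvent. We call $(A,x_0)$ an \emph{instance} and write
\[
J_A=(I+A)^{-1},\qquad F=I-J_A,\qquad T=2J_A-I,\qquad R=\mathrm{dist}(x_0,\zero(A)).
\]
Since $F(y)\in A(J_Ay)$, the \emph{residual} $\norm{F(y)}$ measures how well $J_Ay$ solves \eqref{eq:main}. The maps $J_A$ and $T$ are nonexpansive, and every nonexpansive map on $\mathcal{H}$ is the map $T$ of some maximally monotone operator \cite{bauschke17}.

The proximal point algorithm (PPA) and its residuals are
\begin{equation}
x_k=J_A(x_{k-1}),\qquad a_k=x_{k-1}-x_k\in A(x_k),\qquad r_k=\norm{a_k}.
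\label{eq:PPA}
\end{equation}
The symbols $x_k$, $a_k$ and $r_k$ always refer to \eqref{eq:PPA}. Douglas--Rachford splitting and ADMM are special cases \cite{eckstein92}. The classical bound $r_k\leq R/\sqrt{k}$ \cite{brezis78} has the right order \cite{gu20}. Halpern iteration \cite{halpern67} improves it to $R/k$ \cite{lieder21,kim21}, which is optimal in the worst case \cite{park22}. The symplectic PPA \cite{yuan} attains the same order.

On an individual instance, however, PPA may be far faster than these methods, and much recent work tries to remove this defect. Anchoring parameters are chosen adaptively in \cite{he24}, and parameter-free linear rates for contractions are proved in \cite{trandinh26}. Zhang \cite{zhang26} proposes an adaptive symplectic PPA (ASPPA), which keeps the $O(1/k)$ rate and converges linearly when $A$ is strongly monotone. These guarantees concern classes of operators. They do not compare the method with PPA on the instance at hand.

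When $A$ is affine such a comparison is easy. Minimizing the residual over a Krylov space, as GMRES and full-memory Anderson acceleration do \cite{walker11}, matches both PPA and Halpern iteration up to one evaluation. For nonlinear operators one uses safeguards \cite{zhang20}. The closest work that we know is by Jia, Shehu and Yao \cite{jia26}. They use two evaluations per iteration to do at least as well as one PPA step from the \emph{current} point, and they show that past evaluations cannot certify a candidate. Our benchmark is the whole run of PPA from $x_0$.

\subsection{Our Motivations and Contributions}

The motivation of \cite{zhang26} raises a question that is independent of any particular scheme: \emph{can an accelerated method be at least as fast as PPA on every instance, and if so, how much faster can it be?}

A \emph{method} evaluates $J_A$ at points $y_1,y_2,\dots$, each of which is a Borel function of $x_0$, the earlier answers and possibly a random seed. No span or memory restriction is imposed, and guarantees must hold in every dimension. Its residual after $n$ evaluations is
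\[
\rho_n=\min_{i\leq n}\norm{F(y_i)}.
\]
For PPA, $\rho_n=r_n$. A method that stops is regarded as repeating its last query.

Given a budget $N$, let $\Delta_N(\gamma,C)$ be the infimum of all $\delta\geq0$ for which some method satisfies, on every instance,
\begin{align}
\Ex\rho_n&\leq CR/n\qquad\text{for all } n\leq N,\label{eq:acc}\\
\Ex\rho_N&\leq r_{\lceil\gamma N\rceil}+\delta R.\label{eq:compare}
\end{align}
Condition \eqref{eq:acc} says that the method is accelerated. Condition \eqref{eq:compare} says that it is $\gamma$ times as fast as PPA, up to the remainder $\delta R$.

\begin{theorem}
\label{thm:main}
Fix $\gamma>0$ with $\gamma\neq2$, and fix $C$ sufficiently large in terms of $\gamma$. For all large $N$,
\[
\Delta_N(\gamma,C)=
\begin{cases}
0, & \gamma<1,\\
\Theta(N^{-3/2}), & 1\leq\gamma<2,\\
\Theta(N^{-1}), & \gamma>2.
\end{cases}
\]
The upper bounds are attained by deterministic methods. For $\gamma>1$ the lower bounds hold even without \eqref{eq:acc}.
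\end{theorem}

The second result describes the transition at $\gamma=1$ when no remainder is allowed.

\begin{theorem}
\label{thm:delay}
Let $\theta\in[0,1)$.
\begin{enumerate}
\item[(i)] There are a constant $C$ and a deterministic method such that, on every instance and for all $k,n\geq1$,
\[
\rho_{k+\lceil Ck^\theta\rceil}\leq r_k,\qquad \rho_n\leq 9R\,n^{-(1+\theta)/2}.
\]
\item[(ii)] Suppose that, for some $C>0$, a method satisfies $\Ex\rho_{k+\lceil Ck^\theta\rceil}\leq Ck^Cr_k$ on every instance and for all $k$. Then there is $c>0$ such that, for every large $n$, some instance with $R\leq1$ has $\Ex\rho_n\geq c\,n^{-(1+\theta)/2}$.
\end{enumerate}
\end{theorem}

The case $\theta=0$ shows that neither ASPPA nor any other accelerated method is always as fast as PPA, even up to a polynomial factor in the residual.

The proofs have two main ingredients.
\begin{itemize}
\item We show that PPA can be \emph{fast-forwarded}. From $x_m$, about $(\frac12+\varepsilon)j$ evaluations locate $x_{m+j}$ to within $O_\varepsilon(r_m)$, uniformly in $j$ (Theorem \ref{thm:track}). Classical comparisons of two discretizations, such as Kobayashi's inequality \cite{kobayashi75}, lose a factor $\sqrt{j}$. With that loss the remainder would be $O(N^{-1})$, which Halpern iteration already gives.
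\item We construct an operator on which almost every step of PPA collects a separate piece of the solution, while the queries needed for a good worst-case residual collect none (Section \ref{sec:lower}).
\end{itemize}

\section{Fast-Forward Proximal Point Algorithm}

By \emph{$n$ Halpern steps from $q$} we mean the $n$ evaluations at $u_0,\dots,u_{n-1}$, where
\begin{equation}
u_0=q,\qquad u_i=\frac{1}{i+1}q+\frac{i}{i+1}T(u_{i-1}).
\label{eq:halpern}
\end{equation}

Algorithm \ref{al:ff} is an over-relaxed PPA whose query point is shifted along an average of past residuals. It resembles relaxed inertial methods \cite{attouch20}, but the shift $\kappa$ is chosen to reproduce the numerical damping of PPA.

\begin{algorithm}[H]
\caption{Fast-forwarding}
\label{al:ff}
\textbf{Input:} $x_m$ and $a_m$ from \eqref{eq:PPA}, $\beta\in(0,\frac12]$, $n\geq0$.\\
\textbf{Initialize:} $\lambda=2-2\beta$, $\kappa=(\lambda-1)/2$, $z_0=x_m+a_m/2$, $b_0=a_m$.\\
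\For{$i=1,\dots,n$}{
$g_i=F(z_{i-1}-\kappa b_{i-1})$.\\
$z_i=z_{i-1}-\lambda g_i$.\\
$b_i=(1-\beta)b_{i-1}+\beta g_i$.
}
\textbf{Output:} $z_n$.
\end{algorithm}

\begin{algorithm}[H]
\caption{Fast-Forward Proximal Point Algorithm}
\label{al:main}
\textbf{Input:} $x_0$ and integers $N$, $p$ such that $m=\lceil N/p\rceil\leq N/4$.\\
Use evaluations number $1,p+1,2p+1,\dots$ for $m$ Halpern steps from $x_0$.\\
Use the other $N-m$ evaluations, in order, for:\\
\quad (1) $m$ steps of PPA from $x_0$;\\
\quad (2) Algorithm \ref{al:ff} with $\beta=1/p$ and $n=N-3m$;\\
\quad (3) $m$ Halpern steps from $z_n$.\\
\textbf{Output:} $J_A(y)$, where $y$ is the query with the smallest residual.
\end{algorithm}

Algorithm \ref{al:main} stores a fixed number of vectors and uses no constant of the problem.

\section{Convergence Results of Algorithm \ref{al:main}}

\subsection{Basic Estimates}

Since $a_{j+1}=x_j-x_{j+1}$, monotonicity gives
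\begin{equation}
r_j^2-r_{j+1}^2=\norm{a_j-a_{j+1}}^2+2\inner{a_j-a_{j+1},x_j-x_{j+1}}\geq\norm{a_j-a_{j+1}}^2.
\label{eq:decrease}
\end{equation}
For every $v\in\mathcal{H}$ we also have
\begin{equation}
2\inner{a_j,x_j-v}=\norm{x_{j-1}-v}^2-\norm{x_j-v}^2-r_j^2.
\label{eq:three}
\end{equation}
Let $x^*$ be the zero nearest to $x_0$. Taking $v=x^*$ shows that $\norm{x_j-x^*}\leq R$ and $\sum_jr_j^2\leq R^2$. Hence $r_k\leq R/\sqrt{k}$.

In the next lemma, \eqref{eq:hkey} and part (i) are known \cite{lieder21,kim21,park22}. Part (ii) is close to estimates in \cite{park23}. Part (iii) uses the ergodic argument of \cite{monteiro10}.

\begin{lemma}
\label{lem:halpern}
The sequence \eqref{eq:halpern} satisfies the following for all $n\geq1$.
\begin{enumerate}
\item[(i)] If $q=x_0$, then $\norm{F(u_{n-1})}\leq R/n$.
\item[(ii)] For all $q,y\in\mathcal{H}$, $\norm{F(u_{n-1})}\leq\norm{F(y)}+2\norm{q-y}/n$.
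\item[(iii)] If $q=\frac1k\sum_{j=1}^kx_j$, then $\norm{F(u_{n-1})}^2\leq2R^2/(kn)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g_i=F(u_{i-1})$, $v_i=J_A(u_{i-1})$ and $V_i=i^2\norm{g_i}^2+i\inner{g_i,v_i-q}$. Then $V_1=0$. The recursion \eqref{eq:halpern} can be written in the two forms
\begin{align*}
i(v_{i+1}-v_i)&=q-v_{i+1}-(i+1)g_{i+1}-ig_i,\\
(i+1)(v_{i+1}-v_i)&=q-v_i-(i+1)g_{i+1}-ig_i.
\end{align*}
Pair the first with $(i+1)g_{i+1}$ and the second with $ig_i$, and subtract. This gives $V_i-V_{i+1}=i(i+1)\inner{g_{i+1}-g_i,v_{i+1}-v_i}\geq0$. Therefore
\begin{equation}
n\norm{g_n}^2\leq\inner{g_n,q-v_n}.
\label{eq:hkey}
\end{equation}
Part (i) follows from $\inner{g_n,v_n-x^*}\geq0$.

For (ii), the bound $\norm{T(u)-y}\leq\norm{u-y}+2\norm{F(y)}$ and induction give $\norm{u_i-y}\leq\norm{q-y}+i\norm{F(y)}$. By \eqref{eq:hkey},
\begin{align*}
n\norm{g_n}\leq\norm{v_n-q}&\leq\norm{u_{n-1}-y}+\norm{F(y)}+\norm{y-q}\\
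&\leq2\norm{q-y}+n\norm{F(y)}.
\end{align*}

For (iii), the points $q$, $u_i$ and $v_n$ lie within distance $R$ of $x^*$. By \eqref{eq:hkey}, monotonicity and \eqref{eq:three},
\[
kn\norm{g_n}^2\leq\sum_{j=1}^k\inner{g_n,x_j-v_n}\leq\sum_{j=1}^k\inner{a_j,x_j-v_n}\leq\tfrac12\norm{x_0-v_n}^2\leq2R^2.\qedhere
\]
\end{proof}

\subsection{Tracking the Trajectory of PPA}

Local averages of the pairs $(x_j,a_j)$ need not lie in the graph of $A$. The point of the next proof is that their total violation of monotonicity is $O(r_m^2)$. The averaging identity in Step 1 is the transportation formula of \cite{burachik99}. Measuring interpolation errors by such violations is in the spirit of \cite{nochetto00}.

\begin{theorem}
\label{thm:track}
Let $m\geq1$, $n\geq0$ and $k=\lceil m+\lambda n\rceil$. The output of Algorithm \ref{al:ff} satisfies
\[
\norm{z_n-x_{k-1}}\leq7\beta^{-3/2}r_m.
\]
\end{theorem}

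\begin{proof}
Step 1: Average the trajectory. For real $t\geq m$, let $x(t)$ and $a(t)$ be the piecewise linear interpolants of $x_j$ and $a_j$. Put $t_i=m+\lambda i$ for $i\geq0$ and $t_{-1}=m$. For $i\geq1$, let $X_i$ and $B_i$ be the means of $x(t)$ and $a(t)$ over $[t_{i-1},t_i]$, and put $B_0=a_m$. Define
\[
W_i=\{\lfloor t_{i-2}\rfloor,\dots,\lceil t_i\rceil\},\qquad
\omega_i^2=5\bigl(r_{\lfloor t_{i-2}\rfloor}^2-r_{\lceil t_i\rceil}^2\bigr).
\]
Since $\lambda<2$, two elements of $W_i$ differ by at most $5$. If $\{j,j+1\}\subset W_i$, then $j<t_i<j+1+2\lambda$. Since $\lambda\geq1$, this holds for at most three values of $i$. Thus \eqref{eq:decrease} gives
\begin{equation}
\norm{a_j-a_l}\leq\omega_i\quad(j,l\in W_i),\qquad \sum_{i\geq1}\omega_i^2\leq15r_m^2.
\label{eq:omega}
\end{equation}
In particular, $\norm{B_i-B_{i-1}}\leq\omega_i$.

For $j<s\leq l$ in $W_i$,
\[
2\inner{a_j-a_l,a_s}=r_j^2-r_l^2+\norm{a_l-a_s}^2-\norm{a_j-a_s}^2\leq\tfrac65\omega_i^2.
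\]
Summing over $s$ gives $\inner{a_j-a_l,x_j-x_l}\leq3\omega_i^2$. Write $(X_i,B_i)$ as a convex combination $\sum_{j\in W_i}\mu_j(x_j,a_j)$. For any $g\in A(v)$,
\begin{align*}
0&\leq\sum_j\mu_j\inner{g-a_j,v-x_j}\\
&=\inner{g-B_i,v-X_i}+\frac12\sum_{j,l}\mu_j\mu_l\inner{a_j-a_l,x_j-x_l}.
\end{align*}
Hence
\begin{equation}
\inner{g-B_i,v-X_i}\geq-\tfrac32\omega_i^2\qquad\text{whenever } g\in A(v).
\label{eq:enlarge}
\end{equation}

Step 2: Show that the averages nearly obey Algorithm \ref{al:ff}. Let
\[
Z(t)=x_m+\tfrac12a_m-\int_m^ta(s)\,ds,\qquad\text{so that}\qquad Z(t_i)=Z(t_{i-1})-\lambda B_i.
\]
For an integer $j\geq m$ and $\tau\in[0,1]$, direct integration gives
\[
Z(j+\tau)=x(j+\tau)+\tfrac12a(j+\tau)+\tfrac12\tau(1-\tau)(a_{j+1}-a_j).
\]
So the mean of $Z$ over $[t_{i-1},t_i]$ is within $\omega_i/8$ of $X_i+B_i/2$. The same mean equals $Z(t_{i-1})-\lambda^{-1}\int_{t_{i-1}}^{t_i}(t_i-s)a(s)\,ds$, which is within $\omega_i$ of $Z(t_{i-1})-\lambda B_i/2$. Therefore
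\begin{equation}
\norm{Z(t_{i-1})-\kappa B_i-X_i-B_i}\leq\tfrac98\omega_i.
\label{eq:consistent}
\end{equation}

Define $\bar B_0=a_m$, $\bar B_i=(1-\beta)\bar B_{i-1}+\beta B_i$ and
\[
E_i=Z(t_{i-1})-\kappa\bar B_{i-1}-X_i-B_i.
\]
The differences $U_i=B_i-\bar B_{i-1}$ satisfy $U_i=(1-\beta)U_{i-1}+B_i-B_{i-1}$, where $U_0=0$. Young's convolution inequality gives $\sum\norm{U_i}^2\leq\beta^{-2}\sum\omega_i^2$. Since $\kappa=\frac12-\beta$, we have $\kappa/\beta+\frac98\leq1/\beta$. By \eqref{eq:consistent} and \eqref{eq:omega},
\begin{equation}
\sum_{i\geq1}\norm{E_i}^2\leq15\beta^{-2}r_m^2.
\label{eq:E}
\end{equation}

Step 3: Estimate a Lyapunov function. Put $e_i=z_i-Z(t_i)$, $h_i=b_i-\bar B_i$ and $\delta_i=g_i-B_i$. Then $e_0=h_0=0$ and
\[
e_i=e_{i-1}-\lambda\delta_i,\qquad h_i=(1-\beta)h_{i-1}+\beta\delta_i.
\]
Apply \eqref{eq:enlarge} with $g=g_i$ and $v=z_{i-1}-\kappa b_{i-1}-g_i$. This yields
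\begin{equation}
\inner{\delta_i,\,e_{i-1}-\kappa h_{i-1}-\delta_i+E_i}\geq-\tfrac32\omega_i^2.
\label{eq:mono}
\end{equation}
Consider
\[
\E(i)=\frac1\lambda\norm{e_i}^2+\frac{\kappa}{\beta(1-\beta)}\norm{h_i}^2.
\]
Using $0\leq\kappa/(1-\beta)\leq\frac12$ and then \eqref{eq:mono}, we obtain
\begin{align*}
\E(i)-\E(i-1)&\leq-2\inner{\delta_i,e_{i-1}-\kappa h_{i-1}}+\Bigl(\lambda+\frac\beta2\Bigr)\norm{\delta_i}^2\\
&\leq-\frac{3\beta}{2}\norm{\delta_i}^2+2\inner{\delta_i,E_i}+3\omega_i^2
\leq\frac{2}{3\beta}\norm{E_i}^2+3\omega_i^2.
\end{align*}

Step 4: Sum the estimates. By \eqref{eq:omega} and \eqref{eq:E},
\[
\E(n)\leq(10\beta^{-3}+45)r_m^2\leq16\beta^{-3}r_m^2,
\]
so $\norm{e_n}\leq6\beta^{-3/2}r_m$. Moreover, $\norm{Z(t_n)-Z(k)}\leq r_m$ and $Z(k)=x_{k-1}-a_k/2$. The claim follows because $\frac32\leq\beta^{-3/2}$.
\end{proof}

\subsection{Convergence Rate on Every Instance}

\begin{theorem}
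\label{thm:upper}
On every instance, Algorithm \ref{al:main} satisfies $\rho_n\leq pR/n$ for all $n\leq N$, and
\begin{equation}
\rho_N\leq r_{2N-7m}+14p^{3/2}\,\frac{r_m}{m}\leq r_{2N-7m}+\frac{14p^3R}{N^{3/2}}.
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
The first $n$ evaluations include $\lceil n/p\rceil$ Halpern steps from $x_0$, so Lemma \ref{lem:halpern}(i) gives the first claim. Theorem \ref{thm:track} applies to stage (2) with
\[
k\geq m+(2-2/p)(N-3m)\geq2N-7m.
\]
Now apply Lemma \ref{lem:halpern}(ii) to stage (3) with $y=x_{k-1}$, for which $\norm{F(y)}=r_k\leq r_{2N-7m}$. The last inequality in \eqref{eq:upper} uses $r_m\leq R/\sqrt m$ and $m\geq N/p$.
\end{proof}

The first remainder in \eqref{eq:upper} is itself a residual of PPA divided by $m$. For fixed $p$ it is negligible whenever $r_m=o(Nr_{2N})$, for instance when $r_k$ decays like a power of $k$.

A tolerance can be supplied in place of a budget.

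\begin{corollary}
\label{coro:tol}
Let $R>0$, and let $K$ be the first index with $r_K\leq\varepsilon/2$. Given only $\varepsilon>0$ and an integer $p\geq2$, a deterministic method finds a residual at most $\varepsilon$ within
\[
\frac{p+1}{2(p-1)}\,K+(p+2)\Bigl\lceil p\,(28R/\varepsilon)^{2/3}\Bigr\rceil
\]
evaluations.
\end{corollary}

\begin{proof}
Run PPA up to the first $m$ with $28p^{3/2}r_m\leq m\varepsilon$. Then $m\leq\lceil p(28R/\varepsilon)^{2/3}\rceil$. Next run Algorithm \ref{al:ff} with $\beta=1/p$, pausing after every $pm$ steps to take $m$ Halpern steps from the current $z_i$. At the $j$-th pause the index in Theorem \ref{thm:track} satisfies $k\geq2(p-1)jm$, and Lemma \ref{lem:halpern}(ii) gives a residual at most $r_k+\varepsilon/2$. Hence $j=\lceil K/(2(p-1)m)\rceil$ pauses suffice. The total cost is $m+j(p+1)m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}(i)]
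For $\theta=0$ use PPA. For $\theta>0$ run PPA, and after its step number $2^i$, $i=0,1,\dots$, insert $\lceil2^{i\theta}\rceil$ Halpern steps from the mean of $x_1,\dots,x_{2^i}$. Only $O_\theta(k^\theta)$ evaluations are inserted before step $k$, which proves the first bound. The insertion with index $i$ ends by evaluation $3\cdot2^i$. If $3\cdot2^i\leq n<6\cdot2^i$, Lemma \ref{lem:halpern}(iii) gives
\[
\rho_n\leq\sqrt2R\,(n/6)^{-(1+\theta)/2}\leq9Rn^{-(1+\theta)/2}.
\]
For $n\leq2$ use $\rho_n\leq r_1\leq R$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Let $G:\mathbb{R}^d\to\mathbb{R}^d$ be nonexpansive. Following \cite{carmon20}, call a sequence $q_1,q_2,\dots$ \emph{zero-respecting} if
\[
\mathrm{supp}(q_i)\subset\bigcup_{j<i}\mathrm{supp}\,G(q_j)\qquad\text{for every } i.
\]
Let $r_k^G$ be the residual of PPA with resolvent $(I+G)/2$, started at the origin. The next lemma reduces arbitrary methods to zero-respecting sequences. It adapts a standard argument \cite{woodworth16,carmon20} and is proved in Appendix \ref{sec:a}.

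\begin{lemma}
\label{lem:hide}
Suppose that $G$ has a fixed point of norm at most $1/4$. Let $k,N\geq1$ and $\tau>0$. For every method there is a finite-dimensional instance with $R\leq1$ and $r_k\leq r_k^G+\tau$ such that, with probability at least $1/2$, some zero-respecting sequence satisfies
\[
\norm{F(y_i)}\geq\tfrac18\norm{q_i-G(q_i)}-\tau,\qquad i=1,\dots,N.
\]
\end{lemma}

\subsection{Construction of the Hard Operator}

Fix integers $k\geq256$ and $1\leq\ell\leq k/2$, and put
\[
n=\lfloor k/4\rfloor,\qquad B=2k,\qquad \mathcal{I}=\{\ell,\dots,k-2\},\qquad K=|\mathcal{I}|=k-\ell-1.
\]
The operator has four parts.
\begin{itemize}
\item A planar \emph{clock}, in which PPA spirals to the center.
\item A family of $K$ \emph{blocks}. Each can be filled in one step, but only near its own point of the spiral.
\item A \emph{decoy}, which keeps the residual large near the center until many queries have been spent there.
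\item A \emph{timer}, which switches the decoy off before PPA comes near the center.
\end{itemize}

\emph{The clock.} On $\mathbb{C}=\mathbb{R}^2$, with imaginary unit $\mathrm{i}$, let
\[
A_0(\xi)=\Bigl(\frac1k+\frac{\mathrm{i}}{\sqrt k}\Bigr)\xi+\partial|\cdot|(\xi),\qquad T_0=2J_{A_0}-I.
\]
This operator is maximally monotone and $\frac1k$-strongly monotone. With $\xi=J_{A_0}(u)$ and $\xi'=J_{A_0}(u')$, we therefore have
\begin{gather}
|T_0u-T_0u'|^2\leq|u-u'|^2-\frac4k|\xi-\xi'|^2,\label{eq:clockslack}\\
|u-T_0u|\geq2\max\{1,|\xi|/\sqrt k\}\qquad\text{if }\xi\neq0.\label{eq:clockres}
\end{gather}
Define
\[
c_0=0,\qquad c_1=1,\qquad c_{j+1}=\Bigl(1+\frac1k+\frac1{|c_j|}+\frac{\mathrm{i}}{\sqrt k}\Bigr)c_j\quad(j\geq1).
\]
Then $J_{A_0}(c_{j+1})=c_j$ for all $j\geq0$. Put $\eta=\ell/(10\sqrt k)$.

\begin{lemma}
\label{lem:clock}
We have $j\leq|c_j|\leq5k$ for $j\leq k$. If $0\leq i<j\leq k$ and $j\geq\ell$, then $|c_i-c_j|\geq2\eta$.
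\end{lemma}

\begin{proof}
The first claim follows from $|c_j|+1\leq|c_{j+1}|\leq e^{3/(2k)}|c_j|+1$. The same inequality gives $|c_i-c_j|\geq j-i$, which settles the second claim if $i=0$ or $j-i\geq\sqrt k$. In the remaining case, each step increases the argument by an amount in $[1/(4\sqrt k),1/\sqrt k]$. So the angle $\psi$ between $c_i$ and $c_j$ lies in $[1/(4\sqrt k),1]$, and $|c_i-c_j|\geq|c_j|\sin\psi\geq\frac45\ell\psi\geq2\eta$.
\end{proof}

\emph{Insertion.} For $t\geq0$ and $w\in\mathbb{R}^B$, define $\Ins(t,w)\in\mathbb{R}^B$ by sorting the numbers $t,(w_1)_+,\dots,(w_B)_+$ in non-increasing order and deleting the last one. The rearrangement inequality gives
\begin{equation}
\norm{\Ins(t,w)-\Ins(t',w')}^2\leq|t-t'|^2+\norm{w-w'}^2.
\label{eq:inslip}
\end{equation}
Suppose that $w$ is supported on the first $D<B$ coordinates. Then $\Ins(t,w)$ is supported on the first $D+1$ coordinates, and on the first $D$ if $t=0$. The deleted number is zero, so the coordinates of $\Ins(t,w)-w$ sum to at least $t$. Hence
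\begin{equation}
\norm{\Ins(t,w)-w}\geq t/\sqrt{D+1}.
\label{eq:insres}
\end{equation}

\emph{The map.} The variables are the clock $u\in\mathbb{C}$, the timer $v\in\mathbb{R}^n$, the decoy $w^0\in\mathbb{R}^B$ and the blocks $w^j\in\mathbb{R}^B$, $j\in\mathcal{I}$. With $\xi=J_{A_0}(u)$, define the scalars
\begin{gather*}
h=\frac14\min\Bigl\{\sqrt k-v_n,\ \sqrt k-\frac{2|\xi|}{\sqrt k}\Bigr\},\qquad
\varphi_j=\frac{(\eta-|\xi-c_j|)_+}{\sqrt k}\quad(j\in\mathcal{I}\cup\{0\}),\\
s=(h-1)_+,\qquad t=\frac{\varphi_0}{2\sqrt B},\qquad f_j=\min\{\varphi_j,(1-h)_+\}\quad(j\in\mathcal{I}).
\end{gather*}
By Lemma \ref{lem:clock}, at most one $\varphi_j$ is nonzero at any point. Consequently,
\begin{equation}
\text{at most one $f_j$ is nonzero, and none is if $s>0$ or $t>0$.}
\label{eq:exclusive}
\end{equation}
Let $\one$ be the all-ones vector. The map $G$ acts by
\begin{align*}
u&\mapsto T_0u, & v&\mapsto(2\sqrt k,v_1,\dots,v_{n-1}),\\
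w^0&\mapsto\Ins(s,w^0), & w^j&\mapsto\max\bigl\{\Ins(t,w^j),\ B^{-1/2}f_j\one\bigr\},
\end{align*}
where the maximum is coordinatewise. The starting point has $u=c_{k-1}$ and all other variables zero. We translate $u$ so that this point is the origin, but keep the original variable in formulas. Finally, let
\[
\sigma=\frac{\eta}{2\sqrt{kB}}=\frac{\sqrt2\,\ell}{40k^{3/2}}.
\]
This is the largest value of $t$, attained at $\xi=0$.

\begin{lemma}
\label{lem:G}
The map $G$ is nonexpansive and has a fixed point within distance $6k$ of the starting point. Moreover, $r_k^G\leq ke^{-(k-1)/8}$.
\end{lemma}

\begin{proof}
Step 1: Nonexpansiveness. Compare two points, marking the second by primes, and put $S=\frac4k|\xi-\xi'|^2+|v_n-v_n'|^2$. By \eqref{eq:clockslack}, the squared distance in the variables $(u,v)$ decreases by at least $S$. We have $|h-h'|^2\leq S/16$ and $|\varphi_j-\varphi_j'|^2\leq S/4$. With \eqref{eq:exclusive}, this gives
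\[
|s-s'|^2\leq\frac S{16},\qquad K|t-t'|^2\leq\frac S{32},\qquad\sum_{j\in\mathcal{I}}|f_j-f_j'|^2\leq\frac S2.
\]
Use \eqref{eq:inslip} and $|\max\{a,b\}-\max\{a',b'\}|^2\leq|a-a'|^2+|b-b'|^2$. The squared distance in the remaining variables then increases by at most the sum of these three quantities, which is at most $S$.

Step 2: A fixed point. The point $u=0$, $v=2\sqrt k\one$, $w^0=0$, $w^j=\sigma\one$ has $s=0$, $t=\sigma$ and all $f_j=0$, so it is fixed. Its squared distance from the start is at most $25k^2+4kn+KB\sigma^2\leq36k^2$.

Step 3: The trajectory of PPA. After $j\leq k-1$ steps,
\[
u=c_{k-1-j},\qquad \xi=c_{\max\{k-2-j,0\}},\qquad v_i=2\sqrt k\;\mathbb{P}\bigl(\mathrm{Bin}(j,\tfrac12)\geq i\bigr).
\]
If $j\leq k/2-2$, then $|\xi|\geq k/2$. Otherwise $j\geq2n-1$, and so $v_n\geq\sqrt k$. Thus $h\leq0$ throughout, and $w^0$ stays zero.

During the first $K$ steps, $\xi$ visits each $c_i$ with $i\in\mathcal{I}$ once, and $t=0$. At the visit to $c_i$, the map $G$ sends $w^i=0$ to $2\sigma\one$, so PPA sends it to $\sigma\one$. The other blocks do not change. In later steps all $f_i$ vanish by Lemma \ref{lem:clock}, and $t\leq\sigma$, so every block stays at $\sigma\one$.

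After $k-1$ steps the iterate therefore differs from the fixed point of Step 2 only in $v$. The residual $r_k^G$ is at most this distance. By Hoeffding's inequality the distance is at most
\[
2\sqrt{kn}\;\mathbb{P}\bigl(\mathrm{Bin}(k-1,\tfrac12)\leq n-1\bigr)\leq ke^{-(k-1)/8}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:zr}
Let $q_1,\dots,q_{k+\ell}$ be zero-respecting for $G$, and put $\epsilon_i=\norm{q_i-G(q_i)}$. Then $\epsilon_i\geq\sigma$ for all $i\leq K$. Moreover,
\[
\min_{i\leq n}\epsilon_i\geq\frac1{40}\sqrt{\frac k\ell}\qquad\text{or}\qquad\min_{i\leq k+\ell}\epsilon_i\geq\frac{\sigma}{\sqrt2}.
\]
\end{lemma}

\begin{proof}
Let $D_i$ be the number of points among $q_1,\dots,q_{i-1}$ at which $s>0$ or $t>0$. Note that $D_i<B$. Call block $j$ \emph{closed} at time $i$ if $f_j=0$ at all of $q_1,\dots,q_{i-1}$. By \eqref{eq:exclusive}, at least $K-(i-1-D_i)$ blocks are closed. By induction on $i$, the decoy and all closed blocks of $q_i$ are supported on their first $D_i$ coordinates. Likewise, the timer is supported on its first $i-1$ coordinates.

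If $\xi\neq0$ at $q_i$, then $\epsilon_i\geq2\geq\sigma$ by \eqref{eq:clockres}. If $\xi=0$, then $t=\sigma$ and all $f_j=0$. Applying \eqref{eq:insres} to the closed blocks gives
\begin{equation}
\epsilon_i^2\geq\sigma^2\,\frac{K-i+1+D_i}{D_i+1}=\sigma^2\Bigl(1-\frac{i-K}{D_i+1}\Bigr).
\label{eq:late}
\end{equation}
This proves the first claim.

Now let $i\leq n$, so that $v_n=0$. If $|\xi|>k/4$, then $\epsilon_i\geq\sqrt k/2$ by \eqref{eq:clockres}. Otherwise $s\geq\sqrt k/8-1\geq\sqrt k/16$, and \eqref{eq:insres} applies to the decoy. In both cases,
\begin{equation}
\epsilon_i\geq\frac{\sqrt k}{16\sqrt{D_n+1}}.
\label{eq:early}
\end{equation}
If $D_n+1\leq6\ell$, then \eqref{eq:early} gives the first alternative. Otherwise, since $n\leq K$, every $i$ with $K<i\leq k+\ell$ satisfies $i-K\leq3\ell\leq(D_i+1)/2$. Then \eqref{eq:late} gives the second alternative.
\end{proof}

\subsection{Lower Bounds for All Methods}

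\begin{theorem}
\label{thm:lower}
Let $k\geq256$, $1\leq\ell\leq k/2$ and $c_*=10^{-5}$. For every method there is a finite-dimensional instance with $R\leq1$ and $r_k\leq e^{-k/8}$ on which both of the following hold:
\begin{enumerate}
\item[(a)] $\Ex\rho_{k-\ell-1}\geq c_*\ell k^{-5/2}$;
\item[(b)] $\Ex\rho_{\lfloor k/4\rfloor}\geq c_*(k\ell)^{-1/2}$ or $\Ex\rho_{k+\ell}\geq c_*\ell k^{-5/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:hide} to the map $q\mapsto G(24kq)/(24k)$, with $N=k+\ell$ and $\tau$ sufficiently small. Lemma \ref{lem:G} verifies the hypothesis and gives $r_k\leq e^{-k/8}$. Since $8\cdot24\cdot40<10^4$, Lemma \ref{lem:zr} shows that with probability at least $1/2$ the statements (a) and (b) hold without expectations and with $10^{-4}$ in place of $c_*$. One of the two alternatives in (b) then has probability at least $1/4$. Taking expectations completes the proof.
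\end{proof}

\begin{corollary}
\label{coro:acc}
For every $C$ there is $c>0$ with the following property. If $N$ is large and a method satisfies \eqref{eq:acc}, then on some instance with $R\leq1$,
\[
r_N\leq e^{-N/8}\qquad\text{and}\qquad\Ex\rho_{\lfloor(1+c)N\rfloor}\geq cN^{-3/2}.
\]
\end{corollary}

\begin{proof}
Use Theorem \ref{thm:lower} with $k=N$ and $\ell=\lfloor c'N\rfloor$. If $c'>0$ is small in terms of $C$, then \eqref{eq:acc} excludes the first alternative in (b). Take $c=c_*c'/2$.
\end{proof}

Corollary \ref{coro:acc} applies in particular to ASPPA, which satisfies \eqref{eq:acc} for every admissible choice of its parameters \cite[Theorem 3.3]{zhang26}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Case 1: $\gamma<1$. Choose an integer $p>1/(1-\gamma)$. Use evaluations $1,p+1,\dots$ for Halpern steps from $x_0$ and the others for PPA. For large $N$ this gives \eqref{eq:acc} with $C=p$ and \eqref{eq:compare} with $\delta=0$.

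Case 2: $1\leq\gamma<2$. Choose an integer $p>7/(2-\gamma)$. For large $N$ we have $m\leq N/4$ and $2N-7m\geq\lceil\gamma N\rceil$, so Theorem \ref{thm:upper} gives the upper bound for all $C\geq p$. The lower bound follows from Corollary \ref{coro:acc}, because $\rho_n$ and $r_n$ are non-increasing. If $\gamma>1$, it also follows without \eqref{eq:acc} from Theorem \ref{thm:lower}(a), with $k=\lceil\gamma N\rceil$ and $\ell=k-N-1$.

Case 3: $\gamma>2$. Halpern iteration gives $\delta\leq1/N$. For the lower bound, consider the shift
\[
G(v)=\Bigl(\frac1{4\sqrt N},v_1,\dots,v_{N-1}\Bigr),\qquad v\in\mathbb{R}^N.
\]
Its fixed point has norm $1/4$. The first $N$ points of a zero-respecting sequence have $v_N=0$. At such a point the coordinates of $G(v)-v$ sum to $1/(4\sqrt N)$, so $\norm{v-G(v)}\geq1/(4N)$. For $k=\lceil\gamma N\rceil$, the computation in Step 3 of Lemma \ref{lem:G} gives $r_k^G\leq\mathbb{P}(\mathrm{Bin}(k-1,\frac12)<N)$. This is exponentially small in $N$ because $\gamma>2$. Lemma \ref{lem:hide} with $\tau=e^{-N}$ now gives $\delta\geq1/(100N)$ for large $N$.
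\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}(ii)]
Use Theorem \ref{thm:lower} with $k=4n$ and $\ell=\lceil Ck^\theta\rceil$. By hypothesis, $\Ex\rho_{k+\ell}\leq Ck^Ce^{-k/8}$. For large $n$ this excludes the second alternative in (b), and the first alternative is the claim.
\end{proof}

\begin{remark}
The exponent $2/3$ in Corollary \ref{coro:tol} is also optimal whenever the coefficient of $K$ is a constant $a\in(0,1)$. Indeed, take $\ell=\lfloor(1-a)k/2\rfloor$ and $\varepsilon=\frac12c_*\ell k^{-5/2}$ in Theorem \ref{thm:lower}(a). For large $k$, PPA reaches $\varepsilon/2$ within $k$ steps, whereas the given deterministic method needs at least $k-\ell\geq ak+\Omega(\varepsilon^{-2/3})$ evaluations.
\end{remark}

\section{Conclusions}

An accelerated method can be almost twice as fast as PPA on every instance, up to a remainder of order $RN^{-3/2}$. Neither the factor two nor the exponent $3/2$ can be improved. Without a remainder, a delay of order $N^\theta$ buys exactly the worst-case rate $N^{-(1+\theta)/2}$. The upper bounds apply to every method that is a special case of PPA, including Douglas--Rachford splitting and ADMM, in terms of its fixed-point residual. The lower bounds concern general maximally monotone operators in high dimension.

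We have not optimized constants or tested the algorithms numerically, and three questions remain open. The first is the boundary case $\gamma=2$. The second is whether one method, given neither a budget nor a tolerance, can attain the remainder $O(N^{-3/2})$ for all $N$ at once. The third is whether the lower bound at $\gamma=1$ persists when \eqref{eq:acc} is required only at $n=N$; our proof uses it at $n=\lfloor N/4\rfloor$.

\appendix
\section{Reduction to Zero-Respecting Sequences}
\label{sec:a}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Step 1: Embed the map. Let $w^*$ be a fixed point of $G$ with $\norm{w^*}\leq1/4$. Take $\nu>0$, an integer $D>d$ and an injection $\pi:\{1,\dots,d\}\to\{1,\dots,D\}$. Let $U:\mathbb{R}^d\to\mathbb{R}^D$ be the linear map that sends the $j$-th basis vector to the $\pi(j)$-th one. Let $P$ be the projection onto the ball of radius $1/2$ about the origin in $\mathbb{R}^D$, and let $S_\nu$ be coordinatewise soft thresholding at level $\nu$. Define
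\[
q(y)=S_\nu(U^\top Py),\qquad T(y)=UG(q(y)),\qquad T^\circ(y)=UG(U^\top Py).
\]
Both $T$ and $T^\circ$ are nonexpansive, and they differ by at most $\nu'=\nu\sqrt d$ at each point. Let $A$ be the maximally monotone operator with $2J_A-I=T$, and let $x_0=0$.

We have $\norm{T(y)}\leq\norm{q(y)}+2\norm{w^*}\leq1$. Brouwer's theorem gives a fixed point in the unit ball, so $R\leq1$. The PPA iterates for $G$ stay within $1/4$ of $w^*$, so their images under $U$ are the PPA iterates for $T^\circ$. After $j$ steps these differ from the iterates for $T$ by at most $j\nu'/2$. Hence $r_k\leq r_k^G+k\nu'$.

Step 2: Compare residuals. If $y\neq Py$, then
\[
\inner{Py-Uw^*,y-Py}\geq\tfrac14\norm{y-Py},\qquad\norm{Py-Uw^*}\leq\tfrac34.
\]
By convexity of the norm it follows, for every $y$, that
\[
\norm{y-T^\circ(y)}\geq\norm{y-Uw^*}-\norm{Py-Uw^*}\geq\tfrac13\norm{y-Py}.
\]
Thus $\norm{Py-T^\circ(y)}\leq4\norm{y-T^\circ(y)}$. Applying $U^\top$ and accounting for the thresholding, we get
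\[
\norm{q(y)-G(q(y))}\leq4\norm{y-T^\circ(y)}+2\nu'\leq8\norm{F(y)}+6\nu'.
\]
Fix $\nu$ so that $k\nu'\leq\tau$. It remains to choose $D$ and $\pi$ so that $q_i=q(y_i)$ is zero-respecting with probability at least $1/2$.

Step 3: Choose the coordinates at random. Fix the seed of the method and let $\pi$ be uniformly distributed. Consider an auxiliary run in which the $i$-th query $y_i$ is answered with $\frac12(y_i+UG(\tilde q_i))$. Here $\tilde q_i$ is $q(y_i)$ with all coordinates outside $\Sigma_i=\bigcup_{j<i}\mathrm{supp}\,G(\tilde q_j)$ set to zero.

This run can be generated up to the choice of $y_i$ by revealing $\pi$ only on $\Sigma_i$. Given what has been revealed, each other value of $\pi$ is uniform on at least $D-d$ indices. The vector $Py_i$ has at most $1/(4\nu^2)$ coordinates of absolute value greater than $\nu$. Therefore
\[
\mathbb{P}\bigl(\tilde q_i\neq q(y_i)\text{ for some } i\leq N\bigr)\leq\frac{Nd}{4\nu^2(D-d)},
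\]
which is at most $1/2$ for large $D$. Outside this event the auxiliary run coincides with the true run, and $q(y_1),\dots,q(y_N)$ is zero-respecting. Averaging over the seed, we find one $\pi$ for which the failure probability is at most $1/2$.
\end{proof}

\end{document}
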